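# Generalized Majorization-Minimization with Unbiased Surrogates Beyond the $n^{2/3}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Majorization-Minimization (MM) asks a random surrogate to bound the objective only in expectation. For gradient surrogates of fixed curvature, this condition, read given the past, says that the gradient estimate is unbiased. The known unbiased methods for non-convex finite sums use $O(n+n^{2/3}\epsilon^{-2})$ component gradients, while the methods with the optimal $\sqrt n$ dependence are biased. We show that bias is not needed. Our algorithm, EX-MM, has a constant step size and exactly unbiased surrogates, and it reaches $\mathbb E\|\nabla\Phi\|\le\epsilon$ with $O(n+\sqrt{n\log(1/\epsilon)}\,\epsilon^{-2})$ component gradients in expectation. This is within $\sqrt{\log(1/\epsilon)}$ of the lower bound for all randomized algorithms. For the $r$-th moment of the gradient, $1<r<2$, it uses $O(n+n^{(3r-2)/(4r-2)}\epsilon^{-2})$, which improves on $n^{2/3}$ for every such $r$. We also show that a general $T$-step inexact gradient method can be made unbiased at a price of $\sqrt{\log T}$ times its errors, and that this factor is sharp.

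## 1 Introduction

We study the finite-sum problem

$$\min_{\theta\in\mathbb R^D}\ \Phi(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\tag{1}$$

whose components are smooth and may be non-convex.

An MM algorithm [Lange et al., 2000] repeatedly minimizes a surrogate that lies above $\Phi$ and touches it at the current iterate. Zhang et al. [2019] introduced *generalized surrogates*, which are random and lie above $\Phi$ in expectation. They combined this notion with the SPIDER estimator [Fang et al., 2018]. The resulting algorithm, SPI-MM, reaches $\mathbb E\|\nabla\Phi\|\le\epsilon$ with $O(n+\sqrt n\,\epsilon^{-2})$ component gradients.

Their check of the surrogate conditions averages over the whole history. Given the history, the SPI-MM surrogate generally has the wrong mean slope, so its mean does not majorize $\Phi$. Surrogates built from SVRG or SAGA do have the right conditional mean, but their known complexity is $O(n+n^{2/3}\epsilon^{-2})$. This raises a question: *can surrogates that majorize in conditional expectation achieve the rate of SPI-MM?*

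We answer yes, up to the square root of a logarithm. We work in the most rigid setting, where the curvature of the surrogate is fixed in advance. Generalized MM is then constant-step stochastic gradient descent with an unbiased estimator.

The bias itself is easy to remove: with a small probability $p$, compute the error of the estimate and subtract $1/p$ times it. However, this throws the iterate far away, and the gradients met afterwards count in the guarantee. Our main tool is an unbiased way to come back. At each step the iterate either jumps to the point it was thrown from or is pushed slightly away from that point, and the two moves cancel in expectation. The pushed trajectory obeys an energy bound like that of gradient descent, while the chance of still being on it after $k$ steps is about $k^{-1/2}$.

Our contributions are the following.

- We give a generalized MM algorithm with fixed curvature and complexity $O(n+\sqrt{n\log(1/\epsilon)}\,\epsilon^{-2})$ for the criterion of Zhang et al.
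- For the $r$-th moment criterion we obtain the exponent $(3r-2)/(4r-2)$ of $n$. It runs from the SPIDER exponent $1/2$ at $r=1$ to the SVRG exponent $2/3$ at $r=2$.
- We prove a debiasing theorem for arbitrary inexact gradient methods, and show that its factor $\sqrt{\log T}$ cannot be improved.

## 2 Related Work

Stochastic and incremental MM schemes were developed by Mairal [2013; 2015]. For non-convex finite sums, Phan et al. [2024] obtained the factor $n^{2/3}$ for MM with SAGA or SVRG estimates, and $\sqrt n$ with SARAH estimates.

Gradient methods show the same division. Unbiased methods attain $n^{2/3}$ [Reddi et al., 2016; Allen-Zhu and Hazan, 2016]. Those bounds hold in mean square, and hence for every moment $r\le2$. We know of no better general bound for an unbiased method at any $r\ge1$. The factor $\sqrt n$ is attained by SPIDER, SpiderBoost [Wang et al., 2018] and PAGE [Li et al., 2021], all built on the biased SARAH recursion [Nguyen et al., 2017]. Driggs et al. [2022] analyze this contrast as a trade-off between bias and variance.

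Peng et al. [2026, Theorem 3.1 and Appendix F] proved a matching lower bound under Assumption 1 below. For $n\ge n_0$ and $\epsilon^2\le c_0L\Delta$, where $n_0,c_0$ are universal, every randomized algorithm needs $\Omega(n+\sqrt nL\Delta/\epsilon^2)$ expected oracle calls in the worst case to reach $\mathbb E\|\nabla\Phi\|\le\epsilon$. We use this only for comparison.

Removing bias by a rare, reweighted correction is a known device [Rhee and Glynn, 2015], used in optimization by Asi et al. [2021]. Our addition is the control of the trajectory after the correction. The outward push resembles the anchoring of Halpern [1967] with the opposite sign, and our energy recalls the self-similar weight of Huisken [1990]. Section 4 adapts the idea behind the path-length lower bounds of Gupta et al. [2021].

## 3 Proposed Algorithm

Sections 3.1 and 3.2 fix the setting. Section 3.3 describes EX-MM, Section 3.4 states its guarantees, and Section 3.5 proves them.

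### 3.1 Preliminaries

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $\Phi(\theta_0)-\Phi^*\le\Delta$, where $\Phi^*=\inf\Phi$. The numbers $L$ and $\Delta$ are known.

We write $m=L\Delta/\epsilon^2$ and assume $m\ge1$. The symbol $\mathbb E_t$ denotes expectation given everything before iteration $t$, including the internal state of the algorithm.

**Definition 1 (Generalized surrogate, after Zhang et al.).** A random function $g_t$ is a generalized surrogate at $\theta_t$ if

1. $g_t(\theta_t)=\Phi(\theta_t)$;
2. $\mathbb E_t\nabla g_t(\theta_t)=\nabla\Phi(\theta_t)$;
3. $\mathbb E_t g_t(\theta)\ge\Phi(\theta)$ for all $\theta$.

**Definition 2 (IFO complexity).** An incremental first-order oracle (IFO) call at $(i,\theta)$ returns $f_i(\theta)$ and $\nabla f_i(\theta)$. We measure the expected number of calls.

### 3.2 The Generalized MM Algorithms

Fix a step size $0<\eta\le1/L$ and consider

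$$g_t(\theta)=\Phi(\theta_t)+\langle\mathcal V_t,\theta-\theta_t\rangle+\frac1{2\eta}\|\theta-\theta_t\|^2.\tag{2}$$

Its minimizer is $\theta_{t+1}=\theta_t-\eta\mathcal V_t$, and the constant term never has to be computed. By smoothness, (2) satisfies Definition 1 exactly when $\mathbb E_t\mathcal V_t=\nabla\Phi(\theta_t)$, that is, when

$$\mathbb E_t\theta_{t+1}=\theta_t-\eta\nabla\Phi(\theta_t).\tag{3}$$

We may therefore describe an algorithm by its iterates and read off $\mathcal V_t=(\theta_t-\theta_{t+1})/\eta$.

Along points $x_1,x_2,\dots$, the *SPIDER estimator with accuracy $\kappa>0$* uses epoch length $q=\lceil\kappa\sqrt n\rceil$ and batch size $b=\lceil\sqrt n/\kappa\rceil$. It sets $u_k=\nabla\Phi(x_k)$ when $q$ divides $k-1$. Otherwise it draws $b$ independent uniform indices $\mathcal S_k$ and sets

$$u_k=u_{k-1}+\frac1b\sum_{i\in\mathcal S_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big).$$

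Its first $k$ estimates cost at most $n+k(3\sqrt n/\kappa+2)$ calls.

We write $e_k=u_k-\nabla\Phi(x_k)$ and $d_k=x_{k+1}-x_k$. Inside an epoch, the conditional mean of $e_k$ is $e_{k-1}$. This is the conditional bias of SPI-MM.

### 3.3 The EX-MM Algorithm

EX-MM (excursion MM) keeps a stack of *runs*. Each run has its own points $x_k$, estimates $u_k$ and correction probability $p$.

The bottom run is the *root*. It has $\lambda_k=1$ and follows $x_{k+1}=x_k-\eta u_k$. Every other run is an *excursion*. It has a *centre* $\rho$, the point where the run beneath it is paused, and follows

$$x_{k+1}=\rho+\lambda_k(x_k-\eta u_k-\rho),\tag{4}$$

where

$$\tau_1=2,\qquad\lambda_k=1+1/\tau_k,\qquad\tau_{k+1}=\lambda_k^2\tau_k+6L\eta.$$

**Algorithm 1 (EX-MM).** Start with a root at $\theta_0$. For $t=0,\dots,T-1$:

1. The top run is at its $k$-th point $x_k=\theta_t$. Compute $u_k$.
2. *Exit.* If this run is an excursion and its exit test holds, set $\theta_{t+1}=\theta_t-\eta\nabla\Phi(\theta_t)$. Replace the whole stack by a new root at $\theta_{t+1}$.
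3. Otherwise compute $x_{k+1}$ and make one of three moves.
   - *Return*, with probability $1-1/\lambda_k$. Set $\theta_{t+1}=\rho$ and remove the top run.
   - *Advance*, with probability $(1-p)/\lambda_k$. Set $\theta_{t+1}=x_{k+1}$.
   - *Correct*, with probability $p/\lambda_k$. Compute $e_k$ and set $\theta_{t+1}=x_{k+1}+\lambda_k\eta e_k/p$. Pause the run at $x_{k+1}$, and push a *child* excursion with centre $x_{k+1}$ and first point $\theta_{t+1}$.

Output $\theta_\xi$, with $\xi$ uniform on $\{0,\dots,T-1\}$.

Given the past and $u_k$, the mean of $\theta_{t+1}$ in step 3 is

$$(x_k-\eta u_k)+\eta e_k=\theta_t-\eta\nabla\Phi(\theta_t).$$

Step 2 is an exact gradient step. So (3) holds at every iteration, whatever estimates and exit tests are used. We need two parameter settings.

**Setting A (first moment).** Excursions use $u_k=\nabla\Phi(x_k)$. Their errors vanish, so they make no corrections. They never exit.

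**Setting B ($1<r<2$).** The problem is rescaled as described in Section 3.5, so that $L=1$. Let $\eta=(r-1)/18$, and let $\delta\in(0,1/4]$ be a small constant depending only on $r$. A run with correction probability $p$ uses its own SPIDER estimator with accuracy $\kappa=\delta p^{(r-1)/r}$. Roots use $p_0=n^{-r/(4r-2)}$.

Let $\varphi$ be the value of $\Phi$ at the root's current point. A new excursion is given a size, a correction probability and a time limit:

$$B=1+(\Phi(x_1)-\varphi)_++\frac{\|x_1-\rho\|^2}{\eta},\qquad p=\frac{\delta}{\sqrt B},\qquad N=\lceil B^{(3-r)/2}\rceil.$$

Its exit test holds at index $k$ if $k=N$ or $\eta\sum_{j\le k}\|u_j\|^2\ge8B$.

### 3.4 Convergence Guarantees

Let $w_k=\prod_{j<k}\lambda_j^{-1}$. This is the probability that an excursion draws no return in its first $k-1$ moves. The first lemma shows that $w_k$ decays while an energy still decreases.

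**Lemma 1.** Let $L=1$ and $\eta\le1/18$. Then $w_k\le k^{-(1-3\eta)/2}$. For arbitrary vectors $u_k$, the sequence (4) and the energy

$$P_k=\Phi(x_k)+\frac{\|x_k-\rho\|^2}{2\eta(\tau_k-6\eta)}$$

satisfy $P_1\le\Phi(x_1)+\|x_1-\rho\|^2/(3\eta)$ and

$$P_{k+1}+\frac\eta2\|\nabla\Phi(x_k)\|^2+\frac\eta4\|u_k\|^2+\frac12\|d_k\|^2\le P_k+\frac12\|e_k\|^2.\tag{5}$$

For a root, (5) holds with $P_k=\Phi(x_k)$.

In continuous time the lemma becomes an identity. If $\dot x=-\nabla\Phi(x)+(x-\rho)/(2t)$, then

$$\frac{d}{dt}\Big[\Phi(x)+\frac{\|x-\rho\|^2}{4t}\Big]=-\|\nabla\Phi(x)\|^2.$$

The terms in $\langle\nabla\Phi(x),x-\rho\rangle$ cancel, so no convexity is needed.

**Theorem 1.** Under Assumption 1, for every $r\in[1,2)$ there is an algorithm that minimizes generalized surrogates (2) with a constant step size, and whose output satisfies $\mathbb E\|\nabla\Phi(\theta_\xi)\|^r\le\epsilon^r$. Its expected number of IFO calls is

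$$O\big(n+m\sqrt{n\log(2m)}\big)\quad\text{if }r=1,\qquad O_r\big(n+m\,n^{\frac{3r-2}{4r-2}}\big)\quad\text{if }1<r<2.$$

It makes $O(m\log(2m))$ iterations in the first case. In the second, it makes $O_r(m)$ iterations with step size $(r-1)/(18L)$.

The case $r=1$ follows from a result that is not specific to SPIDER.

**Theorem 2.** Let Assumption 1 hold, and let $\ell=1+\log T$, $\eta\le1/(18L\ell)$ and $p\in(0,1)$. Let $z_{t+1}=z_t-\eta u_t$, $z_0=\theta_0$, be any randomized method with integrable $u_t$ and errors $e_t=u_t-\nabla\Phi(z_t)$. Use it as the root in Setting A, with correction probability $p$.

Then (3) holds, and the iterates equal $(z_t)$ with probability at least $1-pT$. The expected number of extra calls is at most $pnT^2$, and

$$\sum_{t<T}\mathbb E\|\nabla\Phi(\theta_t)\|\le\sum_{t<T}\mathbb E\left[\|\nabla\Phi(z_t)\|+\sqrt\ell\,\|e_t\|+3p\sqrt{\frac{\ell\,(\Phi(z_{t+1})-\Phi^*)}{\eta}}\right].\tag{6}$$

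The middle term does not depend on $p$, although the corrections have size proportional to $1/p$.

### 3.5 Proofs

For $a>0$, replacing $f_i(\theta)$ by $La^{-2}f_i(a\theta/L)$ makes the smoothness constant $1$. It divides gradients by $a$, turns the gap bound into $L\Delta/a^2$, and turns the step size into $L\eta$. We therefore take $L=1$ throughout.

**Proof of Lemma 1.** Since $\lambda_k^2\tau_k\ge\tau_k+2$, we have $\tau_k\ge2k$ and $\lambda_k^2\tau_k\ge2(k+1)$. Hence

$$w_{k+1}^2\tau_{k+1}=w_k^2\tau_k\Big(1+\frac{6\eta}{\lambda_k^2\tau_k}\Big)\le w_k^2\tau_k\Big(1+\frac{3\eta}{k+1}\Big).$$

Thus $w_k^2\tau_k\le2k^{3\eta}$, which gives the bound on $w_k$. The bound on $P_1$ follows from $\tau_1-6\eta\ge5/3$.

For (5), translate so that $\rho=0$ and drop the index $k$. Write $\nabla=\nabla\Phi(x)$ and $\gamma=1/\tau$, so that $\lambda=1+\gamma\le3/2$ and $d=\gamma x-\lambda\eta u$. Smoothness gives

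$$\Phi(x+d)-\Phi(x)\le\gamma\langle\nabla,x\rangle-\frac{\lambda\eta}2\big(\|\nabla\|^2+\|u\|^2-\|e\|^2\big)+\frac12\|d\|^2.$$

The quadratic part of $P_{k+1}$ equals

$$\frac\gamma{2\eta}\|x-\eta u\|^2=\frac\gamma{2\eta}\|x\|^2-\gamma\langle u,x\rangle+\frac{\gamma\eta}2\|u\|^2.$$

The quadratic part of $P_k$ is at least $\big(\frac\gamma{2\eta}+3\gamma^2\big)\|x\|^2$, because $1/(\tau-6\eta)\ge\gamma+6\eta\gamma^2$. Combining these,

$$P_{k+1}-P_k+\frac12\|d\|^2\le-\frac{\lambda\eta}2\|\nabla\|^2-\frac\eta2\|u\|^2+\frac{\lambda\eta}2\|e\|^2-\gamma\langle e,x\rangle+\|d\|^2-3\gamma^2\|x\|^2.$$

Now use

$$-\gamma\langle e,x\rangle\le\gamma^2\|x\|^2+\tfrac14\|e\|^2,\qquad\|d\|^2\le2\gamma^2\|x\|^2+\tfrac92\eta^2\|u\|^2.$$

Since $\frac92\eta^2\le\frac\eta4$ and $\frac{\lambda\eta}2\le\frac14$, this proves (5). The root is the case $\gamma=0$. ∎

**Proof of Theorem 2.** We checked (3) in Section 3.3. The expected number of corrections is at most $pT$, and each costs at most $nT$ calls together with its excursion. This gives the probability and cost claims.

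Generate the whole sequence $(z_t)$ in advance, independently of the coins in step 3. The root executes an initial segment of it, which accounts for the first term of (6).

A correction at root step $t$ starts an excursion with $\rho=z_{t+1}$ and $x_1=\rho+s$, where $s=\eta e_t/p$. Smoothness gives

$$\Phi(\rho+s)\le\Phi(\rho)+\tfrac12\|\nabla\Phi(\rho)\|^2+\|s\|^2,\tag{7}$$

and $\frac12\|\nabla\Phi(\rho)\|^2\le\Phi(\rho)-\Phi^*$. So $P_1-\Phi^*\le2(\Phi(\rho)-\Phi^*)+\frac7{18\eta}\|s\|^2$. The excursion has no errors and $P_k\ge\Phi^*$, so (5) yields

$$\sum_k\|\nabla\Phi(x_k)\|^2\le\frac{4(\Phi(\rho)-\Phi^*)}\eta+\frac79\,\frac{\|e_t\|^2}{p^2}.$$

Given its start, the sequence $(x_k)$ is deterministic, and $x_k$ is reached with probability at most $w_k$. Also $\sum_{k\le T}w_k^2\le T^{3\eta}\ell\le\frac97\ell$, because $T^{3\eta}\le\exp(1/6)$. By Cauchy–Schwarz, the expected contribution of the excursion is at most

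$$\sum_{k\le T}w_k\|\nabla\Phi(x_k)\|\le\sqrt\ell\left(\frac{\|e_t\|}p+3\sqrt{\frac{\Phi(\rho)-\Phi^*}\eta}\right).$$

Multiplying by $p$ and summing over $t$ gives (6). ∎

The next lemma is the usual SPIDER error bound, extended to higher moments. We use Burkholder's inequality [1991]. For a martingale $M$ in a Hilbert space, started at $0$ and with differences $D_l$, and for $j\ge2$, it states that $\mathbb E\|M\|^j\le(j-1)^j\,\mathbb E(\sum_l\|D_l\|^2)^{j/2}$.

**Lemma 2.** Run SPIDER with accuracy $\kappa$ along $x_1,\dots,x_\sigma$, where $\sigma$ is bounded. Suppose that $x_k$ and the event $\{\sigma\ge k\}$ are determined before $\mathcal S_k$ is drawn. Then for $j\ge2$,

$$\mathbb E\Big(\sum_{k\le\sigma}\|e_k\|^2\Big)^{j/2}\le\big(2(j-1)\kappa\big)^j\;\mathbb E\Big(\sum_{k<\sigma}\|d_k\|^2\Big)^{j/2}.$$

*Proof.* Extend the sequence to a fixed length by repeating $x_\sigma$. Each index $i\in\mathcal S_{k+1}$ produces the vector

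$$\zeta=\nabla f_i(x_{k+1})-\nabla f_i(x_k)-\nabla\Phi(x_{k+1})+\nabla\Phi(x_k),$$

which has conditional mean zero and norm at most $2\|d_k\|$. It adds $\zeta/b$ to each remaining error of its epoch, and there are at most $q-1$ of these.

So the stacked vector $(e_1,e_2,\dots)$ is a sum of martingale differences, one per sampled index. Their squared norms sum to at most $\frac{4(q-1)}b\sum_{k<\sigma}\|d_k\|^2$. Since $(q-1)/b\le\kappa^2$, Burkholder's inequality gives the claim. ∎

**Proof of Theorem 1 for $r=1$.** Let $T$ be the least positive integer with $T\ge72m(1+\log T)$. Then $\ell=O(\log(2m))$ and $T=O(m\ell)$. If $\ell>n$, exact gradient descent costs $O(nm)$, which is within the claimed bound. So assume $\ell\le n$.

Apply Theorem 2 with $\eta=1/(18\ell)$, $p=T^{-2}$, and a SPIDER root of accuracy $\kappa=\sqrt\ell$. Let $U=\sum_{t<T}\mathbb E\|u_t\|^2$. Lemma 2 gives

$$\sum_{t<T}\mathbb E\|e_t\|^2\le4\ell\eta^2U\le\frac\eta4U.$$

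Summing (5), we obtain

$$\mathbb E\Phi(z_T)+\frac\eta2\sum_{t<T}\mathbb E\|\nabla\Phi(z_t)\|^2+\frac\eta8U\le\Phi(\theta_0).$$

The same argument with a shorter horizon shows that $\mathbb E\Phi(z_t)-\Phi^*\le\Delta$ for all $t\le T$. We also get

$$\sum_{t<T}\mathbb E\|\nabla\Phi(z_t)\|^2\le\frac{2\Delta}\eta,\qquad\ell\sum_{t<T}\mathbb E\|e_t\|^2\le4\ell^2\eta^2\cdot\frac{8\Delta}{\eta}\le\frac\Delta{9\eta}.$$

By (6), Cauchy–Schwarz and $T\ge72\ell$,

$$\mathbb E\|\nabla\Phi(\theta_\xi)\|\le\Big(\sqrt2+\frac13+\frac{3\sqrt\ell}{T^{3/2}}\Big)\sqrt{\frac\Delta{\eta T}}\le2\sqrt{\frac{18\ell\Delta}T}\le\epsilon.$$

The expected cost is at most $2n+T(3\sqrt{n/\ell}+2)=O(n+m\sqrt{n\ell})$. ∎

For $r>1$, a correction contributes about $p^{1-r}\|e\|^r$, so $p$ can no longer be tiny. Excursions then occur too often to use exact gradients, which is why Setting B lets them use SPIDER and have children.

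From here on, $C$ denotes constants that depend only on $r$, and not on $\delta$. If an excursion exits at iteration $t$, define its *exit loss* as

$$X=\Big(\Phi(\theta_{t+1})+\frac\eta4\|\nabla\Phi(\theta_t)\|^2-\varphi\Big)_+,$$

where $\varphi$ is taken just before the exit. Set $X=0$ if it does not exit.

**Lemma 3.** In Setting B, condition on the history at the creation of an excursion of size $B$. The following bounds hold in expectation.

1. The sum of $\|\nabla\Phi(\theta_t)\|^r$ over its own non-exit iterations is at most $CB^{r/2}$.
2. Its exit loss is at most $CB^{r/2}$.
3. It has at most $2\delta$ children, and their sizes $B'$ satisfy $\sum(B')^{r/2}\le C\delta B^{r/2}$.
4. Its estimator makes at most $n+C\delta^{-2}\sqrt n\,B^{r/2}$ calls.

*Proof.* Generate $(x_k,u_k)$ in advance from the excursion's own mini-batches, up to the first index $\sigma\le N$ at which the exit test holds. This sequence is independent of the excursion's coins. Given the sequence, index $k$ is reached with probability at most $w_k$, and a child is created there with probability at most $pw_k$. An exit by a descendant, or the end of the horizon, only removes nonnegative terms.

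*Weights.* Let $c=(2-r)/(3-r)$. Since $(1-3\eta)/2\ge c$, Lemma 1 gives $w_k\le k^{-c}$. Hence

$$\sum_{k<N}w_k\le2\sqrt B,\qquad w_N\le B^{r/2-1},\qquad\sum_kw_k\alpha_k^r\le C\Big(\sum_k\alpha_k^2\Big)^{r/2}\tag{8}$$

for all $\alpha_k\ge0$. The last bound is Hölder's inequality together with $\sum_kk^{-2/(3-r)}<\infty$.

*Errors.* The exit test gives $\sum_{k<\sigma}\|u_k\|^2\le8B/\eta$. Apply (5) to the same vectors $u_k$ with the zero function in place of $\Phi$, so that the errors are the $u_k$ themselves. This shows that, surely,

$$\sum_{k<\sigma}\|d_k\|^2\le\frac{\|x_1-\rho\|^2}\eta+\sum_{k<\sigma}\|u_k\|^2\le\frac{9B}\eta.$$

Put $S=\sum_{k\le\sigma}\|e_k\|^2$ and $j=r/(r-1)>2$. Lemma 2 gives

$$\mathbb ES\le C\kappa^2B,\qquad\mathbb E(S/B)^{j/2}\le C\kappa^j\le CB^{-1/2}.\tag{9}$$

For the true objective, $P_1\le\varphi+B$. So (5) gives, for $k\le\sigma$,

$$\Phi(x_k)-\varphi\le B+\frac12\sum_{l<k}\|e_l\|^2-\frac\eta4\sum_{l<k}\|u_l\|^2.\tag{10}$$

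*Claim 1.* We have $\sum_{k<\sigma}\|\nabla\Phi(x_k)\|^2\le16B/\eta+2S$. The claim follows from (8), (9) and Jensen's inequality.

*Claim 2.* The exit step $y=x_\sigma-\eta\nabla\Phi(x_\sigma)$ satisfies

$$\Phi(y)+\frac\eta4\|\nabla\Phi(x_\sigma)\|^2\le\Phi(x_\sigma)-\frac\eta2\|\nabla\Phi(x_\sigma)\|^2\le\Phi(x_\sigma)-\frac\eta4\|u_\sigma\|^2+\frac12\|e_\sigma\|^2.$$

With (10), this gives $X\le\big(B+\frac S2-\frac\eta4\sum_{k\le\sigma}\|u_k\|^2\big)_+$. If $\sigma<N$, the subtracted term is at least $2B$. In all cases, therefore,

$$X\le(S/2-B)_++2B\cdot\mathbf 1\{\text{index }N\text{ is reached}\}.$$

Since $(S/2-B)_+\le B(S/B)^{j/2}$, (8) and (9) give $\mathbb EX\le C\sqrt B+2B^{r/2}\le CB^{r/2}$.

*Claim 3.* The expected number of children is at most $p\sum_{k<N}w_k\le2\delta$. A child created at $k<\sigma$ starts within $\|e_k\|/p$ of its centre $x_{k+1}$. Moreover,

$$\|\nabla\Phi(x_{k+1})\|^2\le(\|u_k\|+\|e_k\|+\|d_k\|)^2\le C(B+S).$$

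By (7) and (10), its size satisfies $B'\le C(B+S+\|e_k\|^2/p^2)$. Using (8) and (9),

$$\mathbb E\sum(B')^{r/2}\le Cp\,\mathbb E\sum_{k<\sigma}w_k\Big[(B+S)^{r/2}+\frac{\|e_k\|^r}{p^r}\Big]\le C\big(p\sqrt B+p^{1-r}\kappa^r\big)B^{r/2}.$$

Here $p\sqrt B+p^{1-r}\kappa^r=\delta+\delta^r\le2\delta$.

*Claim 4.* At most $3\sqrt B$ indices are reached in expectation, so the cost is at most $n+15\sqrt{nB}/\kappa$. Now $1/\kappa\le\delta^{-2}B^{(r-1)/(2r)}$. Finally, $\frac12+\frac{r-1}{2r}\le\frac r2$, since this is equivalent to $(r-1)^2\ge0$. ∎

**Proof of Theorem 1 for $1<r<2$.** Fix $\delta\le1/4$ so that $C\delta\le1/2$ in Claim 3, and take $T=\lceil\Delta\rceil$. The algorithm has finitely many outcomes, so all expectations below are finite.

Let $Z$ be the expected sum of $B^{r/2}$ over the children of roots. By Claim 3, this sum and the number of excursions each shrink by at least half per generation in expectation. Over all excursions, the expected sum is therefore at most $2Z$, and the expected number is at most $2p_0T$.

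Let $U$ be the expected sum of $\|u_k\|^2$ over all root iterations, and let $\kappa_0=\delta p_0^{(r-1)/r}$. Apply Lemma 2 to each root, conditionally on its creation, with $\sigma$ the number of iterations it executes. Summing gives

$$\mathbb E\sum_{\rm root}\|e_k\|^2\le4\kappa_0^2\,\mathbb E\sum_{\rm root}\|d_k\|^2\le\kappa_0^2U.\tag{11}$$

For a child of a root we have $\varphi=\Phi(\rho)$, so (7) gives $B\le C(1+\|u_k\|^2+\|e_k\|^2/p_0^2)$. Since $p_0^{1-r}\le\kappa_0^{-r}$, Hölder's inequality and (11) yield

$$Z\le C\,\mathbb E\sum_{\rm root}\Big(1+\|u_k\|^r+\frac{\|e_k\|^r}{\kappa_0^r}\Big)\le C\big(T+T^{1-r/2}U^{r/2}\big).\tag{12}$$

Next we follow $\varphi$, which starts at $\Phi(\theta_0)$ and never falls below $\Phi^*$. A root iteration changes it according to (5). An exit raises it by at most $X-\frac\eta4\|\nabla\Phi(\theta_t)\|^2$. Other iterations leave it unchanged.

Let $G$ be the expected sum of $\|\nabla\Phi(\theta_t)\|^2$ over root and exit iterations. As $4\kappa_0^2\le1$, (11) shows that the terms $\|d_k\|^2$ in (5) absorb the errors. Claim 2 then gives

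$$\frac\eta4(U+G)\le\Delta+CZ\le C\big(T+T^{1-r/2}U^{r/2}\big).$$

Because $r<2$, this forces $U\le CT$, and hence $G\le CT$ and $Z\le CT$. Use $\alpha^r\le1+\alpha^2$ on root and exit iterations, and Claim 1 on the others:

$$\sum_{t<T}\mathbb E\|\nabla\Phi(\theta_t)\|^r\le T+G+CZ\le C_rT$$

for a constant $C_r\ge1$. Choosing $a=\epsilon\,C_r^{-1/r}$ in the rescaling gives $\mathbb E\|\nabla\Phi(\theta_\xi)\|^r\le\epsilon^r$ for the original problem, with $T=\lceil C_r^{2/r}m\rceil$.

It remains to count calls. Apart from its estimator, each excursion accounts for $O(n)$ calls. These pay for the correction that creates it, the two function values in its size, its exit, and the first gradient of the next root. With Claim 4 and the root estimators, the expected total is

$$O_r\Big(n+np_0T+\sqrt n\,Z+T\sqrt n\,p_0^{-(r-1)/r}\Big).$$

Our choice of $p_0$ gives $np_0=\sqrt n\,p_0^{-(r-1)/r}=n^{(3r-2)/(4r-2)}\ge\sqrt n$. ∎

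## 4 A Worst-Case Example

The factor $\sqrt\ell$ in Theorem 2 is necessary for every unbiased algorithm, even on a convex quadratic.

**Proposition 1.** Let $\eta=1/(18L\ell)$ and let $T$ be large enough. There are an $L$-smooth convex quadratic $\Phi$ and a method $(z_t)$, with $\Phi(z_t)=\Phi^*$ for $t\ge1$, such that every sequence satisfying (3) from $\theta_0=z_0$ has

$$\sum_{t<T}\mathbb E\|\nabla\Phi(\theta_t)\|\ge\Omega\big(\sqrt{\log T}\big)\sum_{t<T}\big(\|\nabla\Phi(z_t)\|+\|e_t\|\big)>0.$$

*Proof.* Use one coordinate for each integer $j$ with $18\ell\le2^j\le T/2$. There are $J=\Theta(\log T)$ of them. Let

$$\Phi(\theta)=\frac1{2\eta}\sum_j2^{-j}\theta[j]^2,\qquad z_0=(1,\dots,1),\qquad z_t=0\ \ (t\ge1).$$

This function is $L$-smooth. Only $t=0$ contributes to the sum on the right, and it contributes at most $2\sqrt J/\eta$.

By (3), $\mathbb E\,\theta_t[j]=(1-2^{-j})^t$, which is at least $1/16$ when $2^j\le t<2^{j+1}$. For these $t$, Jensen's inequality gives $\mathbb E\|\nabla\Phi(\theta_t)\|\ge2^{-j}/(16\eta)$. Summing over the $J$ disjoint ranges, the left side is at least $J/(16\eta)$. The ratio is at least $\sqrt J/32$. ∎

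## 5 Conclusions

Majorization in conditional expectation is compatible with a nearly optimal IFO complexity, even when the curvature of the surrogate is fixed. For every moment of the gradient below the second, unbiased surrogates improve on the $n^{2/3}$ rate.

These results concern smooth objectives and expected call counts. The corrections are heavy-tailed, and we do not claim that $\mathbb E\Phi(\theta_t)$ decreases. Proposition 1 shows that the debiasing inequality is sharp, but it does not show that the logarithm in Theorem 1 is necessary. That question remains open, as does the optimality of the exponent $(3r-2)/(4r-2)$ for $1<r<2$.
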